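\documentclass{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\D}{\mathcal{D}_n}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\VV}{\mathsf{V}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\theta}{\vartheta}

\begin{document}

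\title{Exact risk and coverage of the tempered Gibbs posterior\\
for sparse neural networks on random wavelet series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine the asymptotics, including the constants, of the Gibbs posterior that Steffen and Trabs proposed for sparse deep ReLU networks. The design is uniform, the errors are i.i.d.\ sub-Gaussian, the temperature is fixed above their sub-Gaussian constant, and the depth is a large multiple of $\log n$. The regression function is a random wavelet series of smoothness $\beta$ in $d$ variables with any centered sub-Gaussian coefficient law, conditioned to be bounded. The squared error of the posterior mean and the posterior variance are both of exact order $n^{-2\beta/(2\beta+d)}$, with constants given by a scalar rate-distortion problem. Hence credible balls cover after inflation by a constant, and we find the critical constant. For Gaussian coefficients and errors there is a phase transition. If $\beta\le d$, the coverage of uninflated balls tends to zero at every temperature above the Bayesian one. If $\beta>d$, its limit jumps from zero to one at a critical temperature. The limits hold in probability with respect to the regression function.
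\end{abstract}

\section{Introduction}

A main reason for putting a distribution on the weights of a neural network is the hope that its spread reflects the estimation error. The nonparametric theory mostly consists of upper bounds for that error, see \cite{PR,CA,CE}. In particular, Steffen and Trabs \cite{ST} have proved an oracle inequality for the Gibbs posterior under a mixture of uniform priors on sparse networks. It yields the rates of Schmidt-Hieber \cite{SH} adaptively, up to logarithmic factors. Such a bound cannot tell whether the spread is larger or smaller than the error, and Bieringer et al.\ \cite{BKST} describe coverage for Bayesian networks as a long-standing open problem. The PAC-Bayes bound requires a temperature above the Bayesian one. Since this flattens the likelihood, one might expect conservative credible sets.

We compute both the error and the spread for the prior and the architecture of \cite{ST}, without modifying either. As in the studies of Gaussian priors by Cox \cite{Cox} and Freedman \cite{Fre}, the regression function is a random series. Its basis, smoothness, scale and coefficient law are not used by the method. Under uniform design, sub-Gaussian errors, sufficient logarithmic depth and any fixed temperature above the sub-Gaussian constant, the posterior treats a typical wavelet coefficient like Shannon's optimal lossy compression channel. This gives exact constants for the risk of a posterior draw, the risk of the posterior mean and the credible radius. No logarithmic factor appears, and the error distribution enters the constants only through its variance.

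Tempering turns out not to be conservative. With Gaussian errors, a slightly raised temperature gives asymptotic coverage zero for every smoothness and every coefficient law in our model. If the coefficients are Gaussian too, a higher temperature restores coverage if and only if the smoothness exceeds the dimension. Inflating the radius by $\sqrt{1+d/\beta}$ restores it at all these temperatures.

\medskip

For Gaussian priors, coverage is well understood, see \cite{KVZ,SVZ}. For networks, Wang and Ro\v{c}kov\'a \cite{WR} have treated functionals, Franssen and Szab\'o \cite{FS} have studied a Bayesian last layer, and \cite{BKST} calibrates the critical value in the parameter space. The recent preprint \cite{ADCS} constructs honest adaptive confidence balls from deep posteriors, which are credible balls under a perturbed prior. It also points out that no lower bound for the spread of a deep posterior was known. Our guarantee is not uniform in the regression function, but it concerns the unaltered posterior and determines its spread exactly.

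\medskip

Several ingredients of the proof have a history. Donoho \cite{Don} has observed that denoising by a universal compressor imitates a posterior draw, and Weissman and Ordentlich \cite{WO} have shown that good source codes imitate the optimal channel. Our identification of the limit follows their idea. The mixture form of the rate-distortion problem is classical \cite{Bla,Ros}, as is the use of mutual information in PAC-Bayes bounds \cite{Cat,XR}. Storing many digits in one weight is the bit extraction technique \cite{BHLM,Yar,SYZ}. We use it to show that a uniform prior on the weights supplies random digits at negligible cost in prior mass. Finally, the identity between posterior variance and optimism is a version of the Stein identity in \cite{LB} and of Watanabe's equation of state \cite{Wat}.

\medskip

Section~\ref{sec:method} recalls the estimator. Section~\ref{sec:main} contains the results and their discussion, and Section~\ref{sec:proofs} the proofs.

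\section{Estimation method}\label{sec:method}

We observe $\D=(\X_i,Y_i)_{i\le n}$ with $Y_i=f(\X_i)+\eps_i$, where $(\X_i,\eps_i)$ are i.i.d.\ copies of $(\X,\eps)\in[0,1]^p\times\R$. We write $\Vert\cdot\Vert$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\P^{\X})$, so that $\Vert g-f\Vert^2$ is the excess risk of $g$. The empirical risk is $R_n(g)=n^{-1}\sum_i(Y_i-g(\X_i))^2$.

\subsection{Sparse neural networks}

A network with $L$ hidden layers of width $r$ maps $\mathbf x^{(0)}=\mathbf x$ to
\[
g_\theta(\mathbf x)=W^{(L+1)}\mathbf x^{(L)}+v^{(L+1)},\qquad
\mathbf x^{(l)}=\big(W^{(l)}\mathbf x^{(l-1)}+v^{(l)}\big)_+,\quad l=1,\dots,L.
\]
The vector $\theta\in\R^P$ lists all weights and shifts. For a constant $C\ge1$, the clipped network is $f_\theta=(-C)\vee(g_\theta\wedge C)$.

\subsection{Prior, posterior and credible balls}

Fix $B\ge1$. For $\mathcal I\subseteq\{1,\dots,P\}$, let $\Pi_{\mathcal I}$ be uniform on the vectors in $[-B,B]^P$ that vanish outside $\mathcal I$. The prior and the Gibbs posterior of \cite{ST} are
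\begin{equation}\label{eq:prior}
\Pi=\frac1{1-2^{-P}}\sum_{\mathcal I\ne\emptyset}2^{-|\mathcal I|}\binom P{|\mathcal I|}^{-1}\Pi_{\mathcal I},
\qquad \Pi_\lambda(\dd\theta\mid\D)\propto\e^{-\lambda R_n(f_\theta)}\,\Pi(\dd\theta).
\end{equation}
We write $\lambda=n/(2T)$ and call $T$ the \emph{temperature}. For $\mathcal N(0,\sigma^2)$ errors, the Bayesian posterior has $T=\sigma^2$. Let $\widehat f=f_{\widehat\theta}$ be a posterior draw and $\bar f$ the posterior mean. For $\alpha\in(0,1)$, let $\widehat\varrho_\alpha$ be the posterior $(1-\alpha)$-quantile of $\Vert f_\theta-\bar f\Vert$. The credible ball with inflation factor $\ell>0$ is
\[
\widehat C_\alpha(\ell)=\{g:\Vert g-\bar f\Vert\le\ell\,\widehat\varrho_\alpha\}.
\]

\section{Exact asymptotics}\label{sec:main}

The regression function depends on $d\le p$ coordinates. Since the prior is symmetric in the inputs, we take the first $d$. Let $\phi^0,\phi^1\in C^m(\R)$, $m\in\N$, be a Daubechies scaling function and wavelet \cite{Dau}, supported in $[0,S]$ with $S=2^{l_0}$. The periodized orthonormal basis of $L^2([0,1]^d)$ consists of
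\[
\psi_j(\mathbf x)=2^{ld/2}\prod_{i=1}^d\phi^{e_i}\big((2^lx_i-k_i)\bmod 2^l\big),\qquad j=1+e\,2^{ld}+\sum_{i=1}^dk_i2^{l(i-1)}.
\]
Here $l\ge l_0$, $k\in\{0,\dots,2^l-1\}^d$, and $e\in\{0,1\}^d$ is read as a binary number, with $e=0$ allowed only for $l=l_0$.

\begin{assumption}\label{ass}~
\begin{enumerate}
\item $\X$ is uniform on $[0,1]^p$. The error $\eps$ is independent of $\X$, has variance $\sigma^2>0$, and satisfies $\E\e^{z\eps}\le\e^{\bar\sigma^2z^2/2}$ for all $z\in\R$.
\item For some $\beta,\tau>0$ with $\kappa\coloneqq1+2\beta/d<m$,
\[
f=\tau\sum_{j\ge1}j^{-\kappa/2}Z_j\psi_j .
\]
The sequence $(Z_j)$ is independent of the design and the errors. Its law is $\nu^{\otimes\N}$ conditioned on $\Vert f\Vert_\infty\le C_0$, where $\nu$ is centered and sub-Gaussian with variance one, $C_0<C$, and the conditioning event has positive probability.
\item $T>\bar\sigma^2$, $L=C_1\lceil\log_2n\rceil$ and $r=C_2n$ with $C_1,C_2\in\N$, where $C_1$ exceeds a constant depending only on $d$ and $m$.
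\end{enumerate}
All constants and distributions, including $p$ and $T$, are fixed as $n\to\infty$.
\end{assumption}

The $l$-th level of the series has amplitude of order $2^{-l\beta}$, so $\beta$ is the usual smoothness index. For bounded $\nu$ and large $C_0$ the conditioning is void. We always have $\bar\sigma\ge\sigma$, and $\bar\sigma=\sigma$ is admissible for Gaussian errors. Define the effective dimension and the rate by
\[
N\coloneqq(n\tau^2)^{1/\kappa},\qquad\varrho_n^2\coloneqq N/n=\tau^{2/\kappa}n^{-2\beta/(2\beta+d)}.
\]

The limit is described by a scalar problem for the coefficients with index $j\approx tN$, $t>0$. Let $\zeta=(Z,\xi)$ have law $\pi\coloneqq\nu\otimes\mathcal N(0,1)$, and put $F(t)=t^{-\kappa/2}Z$ and $W(t)=F(t)+\sigma\xi$. Set
\begin{equation}\label{eq:scalar}
\varphi(t)\coloneqq\min_\mu\Big(-\E\log\int\e^{-(W(t)-g)^2/(2T)}\mu(\dd g)\Big)-\frac{\sigma^2}{2T},
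\end{equation}
where $\mu$ ranges over all probability measures on $\R$. By Lemma~\ref{lem:scalar} there is a unique minimizer $\mu_t$. Given $\zeta$, draw $G(t)$ from the distribution proportional to $\e^{-(W(t)-g)^2/(2T)}\mu_t(\dd g)$. This is the optimal rate-distortion channel for the source $W(t)$ at slope $-1/(2T)$. Finally, let
\begin{gather*}
b(t)\coloneqq\E\big(\E[G(t)\mid W(t)]-F(t)\big)^2,\qquad v(t)\coloneqq\E\Var\big(G(t)\mid W(t)\big),\\
\MM\coloneqq\int_0^\infty b(t)\,\dd t,\qquad\VV\coloneqq\int_0^\infty v(t)\,\dd t .
\end{gather*}

\begin{thm}[Exact risk and spread]\label{thm:main}
Under Assumption~\ref{ass} we have $\MM,\VV\in(0,\infty)$ and
\[
\frac{\Vert\bar f-f\Vert^2}{\varrho_n^2}\to\MM,\qquad
\frac{\Vert\widehat f-\bar f\Vert^2}{\varrho_n^2}\to\VV,\qquad
\frac{\Vert\widehat f-f\Vert^2}{\varrho_n^2}\to\MM+\VV
\]
in $L^1$ with respect to the joint law of $f$, the data and the draw.
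\end{thm}

\begin{rem}
The limits depend only on $\beta/d$, $\nu$, $\sigma^2$ and $T$. They do not depend on $B,C,C_1,C_2,p$ or the wavelet.
\end{rem}

The second limit says that the posterior lives on a thin shell around its mean. The credibility level therefore has no first order effect, and coverage obeys a zero-one law.

\begin{cor}[Coverage]\label{cor:cov}
Under Assumption~\ref{ass}, for every $\alpha\in(0,1)$, we have in probability that $\widehat\varrho_\alpha^{\,2}/\varrho_n^2\to\VV$ and
\[
\P\big(f\in\widehat C_\alpha(\ell)\,\big|\,f\big)\to\begin{cases}1,&\ell^2>\MM/\VV,\\0,&\ell^2<\MM/\VV.\end{cases}
\]
\end{cor}

Thus a constant inflation always suffices in this model. Whether it is needed depends on the sign of $\MM-\VV$. For Gaussian coefficients, \eqref{eq:scalar} is solved by reverse water-filling \cite[Chapter 10]{CT} and the sign can be read off.

\begin{prop}[Phase transition]\label{prop:gauss}
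Let $\nu=\mathcal N(0,1)$ and $\delta\coloneqq T-\sigma^2>0$. Then
\[
\VV=T\delta^{-1/\kappa}Q(T),\qquad\MM-\VV=\delta^{1-1/\kappa}\Big(\frac\kappa{\kappa-1}-2Q(T)\Big),\qquad Q(T)\coloneqq\int_0^1\frac{1-y^\kappa}{1+\sigma^2y^\kappa/\delta}\,\dd y .
\]
\begin{enumerate}
\item[(i)] If $\beta\le d$, then $\MM>\VV$ for all $T>\sigma^2$.
\item[(ii)] If $\beta>d$, there is a $T^*$ with $\sigma^2<T^*<\sigma^2\big(1+\frac{2d}{7(\beta-d)}\big)$ such that $\MM>\VV$ for $T<T^*$ and $\MM<\VV$ for $T>T^*$.
\item[(iii)] Always $\MM/\VV<1+d/\beta$, and $\MM/\VV\to d/\beta$ as $T\to\infty$.
\end{enumerate}
\end{prop}

The explicit choice of $\lambda$ in \cite{ST} has $T>8\sigma^2$. For that very estimator, with Gaussian errors and coefficients, the coverage of the uninflated ball thus tends to zero if $\beta\le d$ and to one if $\beta\ge1.05\,d$. In case (i) it cannot be repaired by lowering the learning rate $\lambda/n$ to a smaller constant, although tuning this rate is a standard way to calibrate Gibbs posteriors \cite{SM}.

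A comparison with the sequence model explains the effect. If a coefficient has variance $x$ and we temper its true Gaussian prior's posterior, the posterior variance is $xT/(x+T)$. This exceeds the squared error $(xT^2+x^2\sigma^2)/(x+T)^2$ whenever $T>\sigma^2$. The network prior is flexible enough to adapt to the overstated noise level. It acts like the prior $\mathcal N(0,(x-\delta)_+)$, so coefficients with $x\le\delta$ contribute to the error but not to the spread. Near the Bayesian temperature this happens for every coefficient law.

\begin{prop}[Mild tempering]\label{prop:mild}
For all $\nu$ and $\beta$ as in Assumption~\ref{ass} there is a $T_0>\sigma^2$ such that $\MM>\VV$ for $\sigma^2<T<T_0$. As $T\downarrow\sigma^2$, both $\MM$ and $\VV$ tend to $\int_0^\infty\E\Var(F(t)\mid W(t))\,\dd t$.
\end{prop}

This integral is the constant of the Bayes risk in the Gaussian sequence model with known $\nu,\beta,\tau$. For Gaussian errors, mild tempering therefore loses little in risk and needs little inflation, but without inflation the coverage tends to zero.

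Our results do not cover $T\le\bar\sigma^2$, general hierarchical compositions, or every individual $f$ in a smoothness ball. They concern the exact posterior and make no claim about the time needed to sample from it.

\section{Proofs}\label{sec:proofs}

We bound the free energy from above in Section~\ref{sec:upper} and from below in Section~\ref{sec:lower}. The two bounds match, which identifies the limit in Section~\ref{sec:proofmain}. The lemmas are proved in Section~\ref{sec:aux}. Throughout, $n$ is large and $c>0$ denotes constants independent of $n$.

\subsection{Preliminaries}

We write $\KL$ for the Kullback-Leibler divergence and $I$ for mutual information. We use their standard properties \cite{CT,DE}: the chain rule, data processing, joint lower semicontinuity under weak convergence, and superadditivity of $\KL$ with respect to a product measure. We also use the variational formula $-\log\int\e^{-h}\dd\mu=\min_\rho(\int h\,\dd\rho+\KL(\rho\mid\mu))$. It implies that, for random elements $A_1,A_2,A_3$ and integrable $h(A_1,A_2,A_3)$,
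\begin{equation}\label{eq:DV}
\E h(A_1,A_2,A_3)\le I(A_1;A_2\mid A_3)\qquad\text{if}\quad\E[\e^{h(y,A_2,A_3)}\mid A_3]\le1\text{ for every fixed }y.
\end{equation}

The law of $(Z_j)$ has a density bounded by a constant $\Lambda$ with respect to $\nu^{\otimes\N}$. So $\sum_j\KL(\P^{Z_j}\mid\nu)\le\log\Lambda$, and
\begin{equation}\label{eq:cond}
\P^{Z_j}\le\Lambda\nu,\qquad\P^{Z_j}\to\nu\text{ in total variation as }j\to\infty.
\end{equation}
For $a\in\{0,1\}$ put
\[
H_a(u)\coloneqq\frac1{2T}\sum_{i=1}^n\big(u(\X_i)^2-2a\eps_iu(\X_i)\big),
\]
so that $\lambda(R_n(g)-R_n(f))=H_1(g-f)$. With $\widehat u\coloneqq\widehat f-f$, the \emph{free energy} is
\begin{equation}\label{eq:free}
\Psi_n\coloneqq-\E\log\int\e^{-H_1(f_\theta-f)}\,\Pi(\dd\theta)=\E H_1(\widehat u)+\E\KL\big(\Pi_\lambda(\cdot\mid\D)\mid\Pi\big).
\end{equation}
Its scalar counterpart, for a real random variable $G$ defined jointly with $\zeta\sim\pi$, is
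\[
\operatorname{cost}_t(G)\coloneqq I(\zeta;G)+\frac{\E(W(t)-G)^2-\sigma^2}{2T}
=I(\zeta;G)+\frac{\E[U^2-2\sigma\xi U]}{2T},\qquad U=G-F(t).
\]

\begin{lem}\label{lem:scalar}
Let $t,T>0$.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:scalar} has a unique minimizer $\mu_t$, and $G(t)\sim\mu_t$. We have $\operatorname{cost}_t(G)\ge\varphi(t)$, with equality if and only if $(\zeta,G)$ has the law of $(\zeta,G(t))$.
\item[(ii)] $\E(G(t)-F(t))^2=b(t)+v(t)$ and $\E[\xi G(t)]=\sigma v(t)/T$. The functions $\varphi,b,v$ are continuous in $(t,T)$.
\item[(iii)] $\frac{T-\sigma^2}{2T^2}(b(t)+v(t))\le\varphi(t)\le\min\big\{\frac{t^{-\kappa}}{2T},\frac12+\frac12\log(1+t^{-\kappa}/T)\big\}$.
\item[(iv)] If $\E\e^{zW(t)}\le\e^{Tz^2/2}$ for all $z$, then $G(t)=0$.
\end{enumerate}
\end{lem}

For $T>\sigma^2$, part (iii) shows that $\varphi\ge0$ and that $\Phi\coloneqq\int_0^\infty\varphi(t)\,\dd t$, $\MM$ and $\VV$ are finite. By (iv), $b(t)=t^{-\kappa}$ for large $t$, so $\MM>0$. A constant $G$ costs at least $t^{-\kappa}/(2T)$, which by (iii) is not optimal for small $t$. So $\VV>0$.

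Next we couple the errors with a white noise. Divide $[0,1]^d$ into $K$ congruent cubes. Their products with $[0,1]^{p-d}$ are called \emph{cells}, and the \emph{label} of $\X_i$ is the cell containing it. Let $[u]$ be the function obtained by averaging $u$ over each cell, and set
\[
u^\circ\coloneqq[u]\,\mathbf 1\big\{|[u]|\le(\log n)^{-1/2}\big\}.
\]

\begin{lem}\label{lem:cells}
There are $K=K_n$ with $K/N\to\infty$ and, on an extended probability space, a Gaussian white noise $\W$ on $[0,1]^d$ with the following properties. Let $\mathcal S$ be generated by $f$, $\W$, the labels and the errors.
\begin{enumerate}
\item[(i)] $f$, $\W$ and the design are independent. Given $\mathcal S$, the $\X_i$ are independent and uniform on their cells.
\item[(ii)] Uniformly over random functions $h$ that are constant on cells,
\[
\E\Big|\sum_i\eps_ih(\X_i)-\sigma\sqrt n\,\W(h)\Big|\le o(\sqrt N)\big(n\E\Vert h\Vert^2\big)^{1/2}.
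\]
\item[(iii)] On an event in $\mathcal S$ of probability $1-O(n^{-2})$, every $\mathcal S$-measurable $u$ with $\Vert u\Vert_\infty\le2C$ satisfies
\[
\log\E\big[\e^{-H_a(u)}\,\big|\,\mathcal S\big]\le-H_a(u^\circ)-cn\Vert u-u^\circ\Vert^2,\qquad a\in\{0,1\}.
\]
\end{enumerate}
\end{lem}

The draw $\widehat\theta$ is taken conditionally independent of $\mathcal S$ given $\D$. We set
\[
\xi_j=\W(\psi_j),\qquad\zeta_j=(Z_j,\xi_j),\qquad F_j=\sqrt n\langle f,\psi_j\rangle=(j/N)^{-\kappa/2}Z_j,\qquad W_j=F_j+\sigma\xi_j .
\]
Poincar\'e's inequality on the cubes gives, for every fixed $A$,
\begin{equation}\label{eq:poincare}
\max_{j\le AN}\Vert\psi_j-[\psi_j]\Vert^2\lesssim(N/K)^{2/d}\to0 .
\end{equation}

\subsection{An upper bound for the free energy}\label{sec:upper}

The next lemma contains everything we need to know about networks. Up to a factor $\e^{-o(N)}$, the prior contains wavelet series with independent random coefficients.

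\begin{lem}[Prior mass]\label{lem:prior}
Let $M_1\asymp N/\log^4n$ and $M_2\asymp N$ be powers of $2^d$, and fix $\gamma>0$. Take an integer $q\ge2$, numbers $a_j$ for $j\le M_1$, and tables $a_j\colon\{0,\dots,q-1\}\to\R$ for $M_1<j\le M_2$. For $\omega\in\{0,\dots,q-1\}^{M_2-M_1}$ put
\[
h_\omega=\sum_{j\le M_1}a_j\psi_j+\sum_{M_1<j\le M_2}a_j(\omega_j)\psi_j .
\]
Suppose that $\Vert h_\omega\Vert_\infty\le C$ for all $\omega$. Suppose also that $q$, all values $\sqrt j\,|a_j|$, and the number of indices at which the table changes are at most $\log^\gamma n$. Then there are disjoint sets $\Theta_\omega\subseteq\R^P$ with
\[
\Pi(\Theta_\omega)\ge\e^{-o(N)}q^{-(M_2-M_1)},\qquad
\sup_{\theta\in\Theta_\omega}\sup_{\mathbf x\notin E_n}|f_\theta(\mathbf x)-h_\omega(\mathbf x)|\le\frac{\log^{\gamma+2}n}n .
\]
The set $E_n\subseteq[0,1]^p$ has measure at most $n^{-3}$. Neither $E_n$ nor the $o(N)$ term depends on the $a_j$.
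\end{lem}

\begin{prop}\label{prop:upper}
$\limsup_n\Psi_n/N\le\Phi$.
\end{prop}

\begin{proof}
Fix $A>1$ and choose $M_1,M_2$ as in Lemma~\ref{lem:prior} with $M_2\ge AN$. Unspecified sums over $j$ run over $M_1<j\le M_2$. Put $R=\lceil\log^{2\kappa+2}n\rceil$ and $q=R^4+2R^3+1$.

\emph{Step 1: Discretization.} Define $t_j$ by rounding $(j/N)^{-\kappa/2}$ up to a multiple $t_j^{-\kappa/2}$ of $R^{-3}$. The sequence $(t_j)$ is monotone and takes at most $R^4$ values. Push $\mu_{t_j}$ forward to the nearest point of $R^{-2}\mathbb Z\cap[-R,R]$. Replace each of the $2R^3+1$ resulting masses $w$ by $\lceil R^4w\rceil/q$, and add the missing mass at zero. The measure $\mu_j'$ so obtained is the image of the uniform law on $\{0,\dots,q-1\}$ under a table. Define the nonnegative variables
\[
\Gamma_j'=-\log\int\e^{-(W_j-g)^2/(2T)}\mu_j'(\dd g),\qquad
\Gamma_j=-\log\int\e^{-(\widetilde W_j-g)^2/(2T)}\mu_{t_j}(\dd g),
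\]
where $\widetilde W_j=t_j^{-\kappa/2}Z_j+\sigma\xi_j$.

Let $\Omega_n$ be the event that $|Z_j|\le\log(n+j)$ for all $j\ge1$, $|\xi_j|\le\log n$ for $j\le M_2$, and no $\X_i$ lies in $E_n$. It has probability $1-O(n^{-2})$. On $\Omega_n$ we have $|W_j|,|\widetilde W_j|\le R$ and $|W_j-\widetilde W_j|\le R^{-2}$. If $g'$ is the grid point nearest to $g$, it follows that $(W_j-g')^2\le(\widetilde W_j-g)^2+8/R$. Thus $\Gamma_j'\le\Gamma_j+O(1/R)$ on $\Omega_n$. As $\Gamma_j'\le(|W_j|+R)^2/(2T)$ always, we get $\E\Gamma_j'\le\E\Gamma_j+o(1)$ uniformly in $j$.

If $\zeta_j$ had law $\pi$, the mean of $\Gamma_j$ would be $\varphi(t_j)+\sigma^2/(2T)$. Let $\iota\in(0,1)$. By \eqref{eq:cond} and Lemma~\ref{lem:scalar}(iii), the indices $j\le\iota N$ contribute $O(N\iota\log(\e/\iota))$ to $\sum_j\E\Gamma_j$. For the other indices, $t_j-j/N\to0$ uniformly and $\Gamma_j\lesssim1+|\zeta_j|^2$ by Jensen's inequality. So \eqref{eq:cond} gives $\E\Gamma_j=\varphi(j/N)+\sigma^2/(2T)+o(1)$ for them. Letting $\iota\to0$,
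\begin{equation}\label{eq:sumgamma}
\sum_j\Big(\E\Gamma_j'-\frac{\sigma^2}{2T}\Big)\le N\Phi+o(N).
\end{equation}

\emph{Step 2: Change of prior.} Let $\mu'=\bigotimes_j\mu_j'$ and
\[
h_g=\sum_{j\le M_1}\langle f,\psi_j\rangle\psi_j+n^{-1/2}\sum_jg_j\psi_j .
\]
On $\Omega_n$, the localization of the wavelets gives $\Vert h_g-f\Vert_\infty\lesssim R\sqrt{N/n}+M_1^{-\beta/d}\log n\to0$ on the support of $\mu'$. Hence $\Vert h_g\Vert_\infty\le C$ and Lemma~\ref{lem:prior} applies. Changing a bounded $u$ by at most $\eta\le1$ at the design points changes $H_1(u)$ by $O(\eta\sum_i(1+|\eps_i|))$. Summing over the sets $\Theta_\omega$, we obtain
\begin{equation}\label{eq:change}
\Psi_n\le-\E\log\int\e^{-H_1(h_g-f)}\mu'(\dd g)+o(N).
\end{equation}
Here $\Omega_n^c$ contributes $O(1)$. Indeed, wavelet projections are bounded in the supremum norm, so both logarithms are always $O(\sum_i(1+|\eps_i|))$.

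\emph{Step 3: A test channel.} Given $\mathcal S$ and $\D$, draw independent $G_j'$ with laws proportional to $\e^{-(W_j-g)^2/(2T)}\mu_j'(\dd g)$, and put $u=h_{G'}-f$. By the variational formula, the expectation term in \eqref{eq:change} is at most
\begin{equation}\label{eq:test}
\E H_1(u)+\sum_j\Big(\E\Gamma_j'-\frac{\E(W_j-G_j')^2}{2T}\Big).
\end{equation}
Each summand is an expected divergence and hence nonnegative. With \eqref{eq:sumgamma} this gives $\sum_j\E(G_j'-F_j)^2=O(N)$. Since $u$ is independent of the design,
\[
\E\sum_iu(\X_i)^2=n\E\Vert u\Vert^2\le\sum_j\E(G_j'-F_j)^2+\frac{\Lambda NA^{1-\kappa}}{\kappa-1}=O(N).
\]
The variable $\W([\psi_j])-\Vert[\psi_j]\Vert^2\xi_j$ is centered and independent of $G_j'$. So Lemma~\ref{lem:cells}(i), (ii) and \eqref{eq:poincare} yield
\[
\E\sum_i\eps_iu(\X_i)=\E\sum_i\eps_i[u](\X_i)=\sigma\sum_j\Vert[\psi_j]\Vert^2\,\E[\xi_jG_j']+o(N)=\sigma\sum_j\E[\xi_j(G_j'-F_j)]+o(N).
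\]
Therefore \eqref{eq:test} is at most the left-hand side of \eqref{eq:sumgamma} plus $\Lambda NA^{1-\kappa}/(2T(\kappa-1))+o(N)$. Let $A\to\infty$.
\end{proof}

\subsection{A PAC-Bayes lower bound}\label{sec:lower}

For $A\ge1$ let $\J=\{j:N/A<j\le AN\}$, and define
\[
U_j^\circ=\sqrt n\langle\widehat u^{\,\circ},\psi_j\rangle,\qquad
\Delta_n(A)=n\E\Vert\widehat u-\widehat u^{\,\circ}\Vert^2+\sum_{j\notin\J}\E(U_j^\circ)^2,\qquad
O_n=\E\sum_{i=1}^n\eps_i\widehat u(\X_i).
\]

\begin{prop}\label{prop:lower}
We have $\Delta_n(1)=O(N)$, and in particular $n\E\Vert\widehat u\Vert^2=O(N)$. There is a $c>0$ such that, for all fixed $A\ge1$ and $a\in\{0,1\}$,
\begin{equation}\label{eq:lower}
\Psi_n+\frac{1-a}TO_n\ge I(\widehat\theta;\zeta_\J)+\frac1{2T}\sum_{j\in\J}\E\big[(U_j^\circ)^2-2a\sigma\xi_jU_j^\circ\big]+c\Delta_n(A)-o(N).
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:free}, the left-hand side is at least $\E H_a(\widehat u)+I(\widehat\theta;\D)$. Since $I(\widehat\theta;\D)=I(\widehat\theta;\D,\mathcal S)$, the chain rule gives
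\[
I(\widehat\theta;\D)\ge I(\widehat\theta;\zeta_\J)+I(\widehat\theta;\xi_{\J^c}\mid f,\xi_\J)+I(\widehat\theta;\D\mid\mathcal S).
\]
Apply \eqref{eq:DV} on the event of Lemma~\ref{lem:cells}(iii), whose complement contributes $O(1)$. This gives
\[
\E H_a(\widehat u)+I(\widehat\theta;\D\mid\mathcal S)\ge\E H_a(\widehat u^{\,\circ})+cn\E\Vert\widehat u-\widehat u^{\,\circ}\Vert^2-O(1).
\]
On that event each cell contains $(1+o(1))n/K$ design points, see the proof of the lemma. Together with part (ii) we get
\[
\E H_a(\widehat u^{\,\circ})=\frac1{2T}\sum_{j\ge1}\E\big[(U_j^\circ)^2-2a\sigma\xi_jU_j^\circ\big]+o\big(N+n\E\Vert\widehat u^{\,\circ}\Vert^2\big).
\]
The expansion $\sqrt n\,\W(\widehat u^{\,\circ})=\sum_j\xi_jU_j^\circ$ used here converges in $L^1$, because $\widehat u^{\,\circ}$ is a bounded combination of finitely many fixed indicators. As $U_j^\circ$ is a function of $(\widehat\theta,f)$, another application of \eqref{eq:DV}, first to finite sums, shows
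\[
I(\widehat\theta;\xi_{\J^c}\mid f,\xi_\J)\ge\sum_{j\notin\J}\E\Big[\frac{a\sigma}T\xi_jU_j^\circ-\frac{\sigma^2}{2T^2}(U_j^\circ)^2\Big].
\]
Since $T>\sigma^2$, these bounds add up to \eqref{eq:lower} with remainder $o(N+\Delta_n(1))$. For $A=a=1$ the set $\J$ is empty, and Proposition~\ref{prop:upper} gives $\Delta_n(1)=O(N)$. So the remainder is $o(N)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

Put $G_j=\sqrt n\langle\widehat f,\psi_j\rangle$, $\bar G_j=\sqrt n\langle\bar f,\psi_j\rangle$ and $U_j=G_j-F_j$. Let $\chi_n$ be an arbitrary $\{0,1\}$-valued random variable, to be chosen in the last step. For an integer $A\ge2$, let $J$ be uniform on $\J$ and independent of everything else.

\medskip\noindent\emph{Step 1: $U_J-U_J^\circ\to0$ in probability.}
We have $\langle\widehat u-[\widehat u],\psi_j\rangle=\langle\widehat u,\psi_j-[\psi_j]\rangle$, and the supports of $\psi_j-[\psi_j]$, $j\in\J$, have bounded overlap. By \eqref{eq:poincare},
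\[
n\sum_{j\in\J}\E\langle\widehat u-[\widehat u],\psi_j\rangle^2=o(n\E\Vert\widehat u\Vert^2)=o(N).
\]
Moreover, $\sum_{j\in\J}|\psi_j|\lesssim\sqrt N$ and $|[\widehat u]-\widehat u^{\,\circ}|\le\sqrt{\log n}\,[\widehat u]^2$. Hence
\[
\sqrt n\sum_{j\in\J}\E|\langle[\widehat u]-\widehat u^{\,\circ},\psi_j\rangle|\lesssim\sqrt{nN\log n}\;\E\Vert\widehat u\Vert^2=o(N).
\]
As $|\J|\asymp N$, the claim follows.

\medskip\noindent\emph{Step 2: The limit is the optimal channel.}
By Proposition~\ref{prop:lower}, the variables $U_J^\circ,G_J,\bar G_J$ are bounded in $L^2$. Any subsequence thus has a further subsequence along which, for all $A$ simultaneously, $\E(U_J^\circ)^2$ converges and
\[
(J/N,\chi_n,\zeta_J,G_J,\bar G_J)\to(\mathsf t,\chi,\zeta,G,\bar G)\quad\text{in law}.
\]
Here $\mathsf t$ is uniform on $(1/A,A)$ and independent of $\chi$. The conditional laws given $\mathsf t=t$ are consistent in $A$, so they are defined for almost all $t>0$. By Step 1, $U_J^\circ$ converges jointly to $U=G-\mathsf t^{-\kappa/2}Z$.

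Superadditivity and data processing give
\[
\sum_{j\in\J}\KL\big(\P^{(\zeta_j,G_j,\chi_n)}\,\big|\,\pi\otimes\P^{(G_j,\chi_n)}\big)\le I(\widehat\theta,\chi_n;\zeta_\J)+\log\Lambda\le I(\widehat\theta;\zeta_\J)+\log(2\Lambda).
\]
The left-hand side is $|\J|$ times the divergence of the law of $(\zeta_J,G_J,\chi_n,J/N)$ from $\pi\otimes\P^{(G_J,\chi_n,J/N)}$. If $G_j$ and $\widehat\theta$ are omitted, the bound is $\log(2\Lambda)$. Lower semicontinuity now shows that $\zeta\sim\pi$ is independent of $(\mathsf t,\chi)$, and that
\begin{equation}\label{eq:infolimit}
\liminf_nN^{-1}I(\widehat\theta;\zeta_\J)\ge(A-1/A)\,I(\zeta;G\mid\mathsf t,\chi).
\end{equation}
Let $\widetilde\varphi(t)$ be the value of $\operatorname{cost}_t(G)$ under the conditional law given $\mathsf t=t$ and $\chi$, averaged over $\chi$. By Lemma~\ref{lem:scalar}, $\widetilde\varphi\ge\varphi$. Put
\[
\omega_A=\lim_n\frac1N\sum_{j\in\J}\E(U_j^\circ)^2-\int_{1/A}^A\E[U^2\mid\mathsf t=t]\,\dd t .
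\]
By Fatou's lemma, $\omega_A$ is nonnegative and nondecreasing in $A$. The products $\xi_JU_J^\circ$ are uniformly integrable. So Proposition~\ref{prop:upper} and \eqref{eq:lower} with $a=1$ imply
\[
\int_0^\infty\varphi(t)\,\dd t\ge\int_{1/A}^A\widetilde\varphi(t)\,\dd t+\frac{\omega_A}{2T}+c\limsup_n\frac{\Delta_n(A)}N .
\]
Letting $A\to\infty$, we find that $\widetilde\varphi=\varphi$ almost everywhere, that all $\omega_A$ vanish, and that
\begin{equation}\label{eq:tail}
\lim_{A\to\infty}\limsup_n\Delta_n(A)/N=0,\qquad\text{in particular}\quad n\E\Vert\widehat u-\widehat u^{\,\circ}\Vert^2=o(N).
\end{equation}
By Lemma~\ref{lem:scalar}(i), given $\mathsf t=t$ and $\chi$, the pair $(\zeta,G)$ has the law of $(\zeta,G(t))$.

Since $\omega_A=0$, the variables $(U_J^\circ)^2$ are uniformly integrable. By \eqref{eq:tail} and \eqref{eq:cond} so are $G_J^2$, and by Jensen's inequality so are $\bar G_J^2$. The component of $\widehat f-f$ orthogonal to $(\psi_j)_{j\in\J}$ has expected squared norm at most $2\Delta_n(A)/n$. Jensen's inequality gives the same bound for $\bar f-f$, and hence the bound $8\Delta_n(A)/n$ for $\widehat f-\bar f$. Along the subsequence we conclude that
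\begin{equation}\label{eq:limits}
\varrho_n^{-2}\,\E\big[\chi_n\Vert\widehat f-\bar f\Vert^2\big]\to\int_0^\infty\E\big[\chi(G-\bar G)^2\mid\mathsf t=t\big]\,\dd t .
\end{equation}
The analogous limits hold for $\widehat f-f$ and $\bar f-f$, and with $1-\chi_n$ in place of $\chi_n$.

\medskip\noindent\emph{Step 3: Optimism and third moments.}
Use \eqref{eq:lower} with $a=0$. By \eqref{eq:infolimit} and Step 2, its right-hand side divided by $N$ has lower limit at least $\int_{1/A}^A(\varphi(t)+\frac\sigma T\E[\xi G(t)])\,\dd t$. Proposition~\ref{prop:upper} and Lemma~\ref{lem:scalar}(ii) give the first of the two statements
\begin{equation}\label{eq:optimism}
\liminf_n\frac{O_n}N\ge\frac{\sigma^2}T\VV,\qquad\E\int|\widehat u|^3\,\dd\P^{\X}=o(\varrho_n^2).
\end{equation}
The second follows from \eqref{eq:tail} and $|\widehat u|^3\le4(\log n)^{-1/2}(\widehat u^{\,\circ})^2+16C(\widehat u-\widehat u^{\,\circ})^2$. The initial subsequence was arbitrary, so \eqref{eq:optimism} holds along the full sequence.

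\medskip\noindent\emph{Step 4: A lower bound for the spread.}
Add an observation $(\X_{n+1},\eps_{n+1})=(\X,\eps)$, keeping the prior and $T$. Let $O_{n+1}'$ be the analogue of $O_n$ for this posterior. The architecture entered only through Lemma~\ref{lem:prior}, whose proof is unaffected by using that of sample size $n$ at sample size $n+1$. So the first part of \eqref{eq:optimism} holds for $O_{n+1}'$ too.

Write $y=f_\theta(\X)-f(\X)$, and let $\langle\cdot\rangle$ denote integration against $\Pi_\lambda(\dd\theta\mid\D)$. The new posterior has density proportional to $w=\exp((\eps y-y^2/2)/T)$ with respect to the old one. Since $|y|\le2C$, we have $w=1+\eps y/T+O(\e^{c|\eps|}y^2)$ and $1/\langle w\rangle=1+O(\e^{c|\eps|}\langle|y|\rangle)$. By H\"older's inequality, with a larger $c$,
\[
\frac{\langle yw\rangle}{\langle w\rangle}=\langle y\rangle+\frac{\langle(y-\langle y\rangle)w\rangle}{\langle w\rangle}
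=\langle y\rangle+\frac\eps T\big\langle(y-\langle y\rangle)^2\big\rangle+O\big(\e^{c|\eps|}\langle|y|^3\rangle\big).
\]
Multiply by $\eps$, which is centered and independent of $(f,\D,\X)$, and take expectations. By exchangeability of the observations,
\[
\frac{O_{n+1}'}{n+1}=\frac{\sigma^2}T\,\E\Vert\widehat f-\bar f\Vert^2+O\Big(\E\int|\widehat u|^3\,\dd\P^{\X}\Big).
\]
Now \eqref{eq:optimism} gives
\begin{equation}\label{eq:spread}
\liminf_n\varrho_n^{-2}\,\E\Vert\widehat f-\bar f\Vert^2\ge\VV .
\end{equation}

\medskip\noindent\emph{Step 5: Conclusion.}
Return to the subsequence of Step 2. Testing the identity $\E[G_j\mid\D,\mathcal S]=\bar G_j$ against bounded continuous functions shows that $\E[G\mid\mathsf t,\zeta,\bar G]=\bar G$. Put $G^*=\E[G\mid\mathsf t,\zeta]$. Then
\[
v(t)=\E[(G-G^*)^2\mid\mathsf t=t]=\E[(G-\bar G)^2\mid\mathsf t=t]+\E[(\bar G-G^*)^2\mid\mathsf t=t].
\]
Integrating over $t$ and using \eqref{eq:limits} and \eqref{eq:spread}, we obtain $\bar G=G^*$ almost surely. So, given $\mathsf t=t$ and $\chi$, the variables $\bar G-F(t)$, $G-\bar G$ and $G-F(t)$ have second moments $b(t)$, $v(t)$ and $b(t)+v(t)$, whatever the value of $\chi$.

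Let $\Xi_n$ be one of the three ratios in the theorem and $\Xi$ its claimed limit. By \eqref{eq:limits} and its analogues, both $\E[\chi_n(\Xi_n-\Xi)]$ and $\E[(1-\chi_n)(\Xi_n-\Xi)]$ tend to zero along the subsequence. With $\chi_n=\mathbf 1\{\Xi_n>\Xi\}$ this gives $\E|\Xi_n-\Xi|\to0$. Since the initial subsequence was arbitrary, the theorem follows.\hfill$\square$

\subsection{Remaining proofs for Section~\ref{sec:main}}

We abbreviate $x=t^{-\kappa}$, $\delta=T-\sigma^2$ and $D(t)=\E(W(t)-G(t))^2$. Lemma~\ref{lem:scalar}(ii) gives $D=\sigma^2+b+v-2\sigma^2v/T$, and hence
\begin{equation}\label{eq:diff}
\MM-\VV=\int_0^\infty(D(t)-\sigma^2)\,\dd t-\frac{2\delta}T\VV .
\end{equation}

\subsubsection{Proof of Corollary~\ref{cor:cov}}

For every $\iota>0$, the posterior probability of $|\varrho_n^{-2}\Vert f_\theta-\bar f\Vert^2-\VV|>\iota$ tends to zero in mean by Theorem~\ref{thm:main}. Thus $\widehat\varrho_\alpha^{\,2}/\varrho_n^2\to\VV$ and $\Vert\bar f-f\Vert^2/\widehat\varrho_\alpha^{\,2}\to\MM/\VV$ in probability. The conditional coverage takes values in $[0,1]$ and its mean tends to one or zero, respectively. So it converges in probability.\hfill$\square$

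\subsubsection{Proof of Proposition~\ref{prop:gauss}}

If $x\le\delta$, Lemma~\ref{lem:scalar}(iv) gives $v=0$ and $D=x+\sigma^2$. If $x>\delta$, the convolution $\mathcal N(0,x-\delta)*\mathcal N(0,T)$ is the law of $W(t)$. Since the true density maximizes the expected log-likelihood, $\mu_t=\mathcal N(0,x-\delta)$. Then $v=T(x-\delta)/(x+\sigma^2)$ and $D=T$. The substitution $t=\delta^{-1/\kappa}y$ gives the formula for $\VV$. The second formula follows from \eqref{eq:diff} and $\int_0^\infty(t^{-\kappa}\wedge\delta)\,\dd t=\delta^{1-1/\kappa}\kappa/(\kappa-1)$.

On $(\sigma^2,\infty)$ the function $Q$ is continuous and increases strictly from $0$ to $\kappa/(\kappa+1)$. The inequality $2\kappa/(\kappa+1)>\kappa/(\kappa-1)$ is equivalent to $\kappa>3$, that is, to $\beta>d$. This proves (i), the existence of $T^*$, and the limit $2/(\kappa-1)=d/\beta$ in (iii).

Jensen's inequality for the probability density proportional to $1-y^\kappa$ gives
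\[
\frac\kappa{Q(T)}\le(\kappa+1)\Big(1+\frac{\sigma^2}{\delta(2\kappa+1)}\Big),
\qquad\text{so}\qquad
\frac\MM\VV\le1+\frac1{\kappa-1}\Big(\frac\delta T(3-\kappa)+\frac{\sigma^2}T\,\frac{\kappa+1}{2\kappa+1}\Big).
\]
The last bracket is less than $2$, which completes (iii). For $\kappa>3$ we have $(\kappa+1)/(2\kappa+1)<4/7$, so the bracket is negative once $\delta\ge4\sigma^2/(7(\kappa-3))$. This is the bound for $T^*$.\hfill$\square$

\subsubsection{Proof of Proposition~\ref{prop:mild}}

Let $\sigma^2<T\le2\sigma^2$, and let $h$ be the differential entropy of $W(t)$. The Gaussian maximum entropy bound gives $I(\zeta;G(t))\ge h-\frac12\log(2\pi\e D)$, where $\pi$ is here the circle constant. A competitor drawn from the conditional law of $F(t)$ given $W(t)$ has information $h-\frac12\log(2\pi\e\sigma^2)$ and distortion $\sigma^2$. By optimality,
\[
D/T-\log D\le\sigma^2/T-\log\sigma^2 .
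\]
The function $y\mapsto y/T-\log y$ decreases on $(0,T]$ and tends to infinity. Hence $\sigma^2\le D\le c$, uniformly in $t$ and $T$.

Replacing $G(t)$ by $\E[W(t)\mid G(t)]$ does not increase the information, and it lowers the distortion unless the two agree. So they agree, and $\E G(t)^2=x+\sigma^2-D$. As $v\le\E G(t)^2$ and $v\le D$, both $v$ and $D-\sigma^2$ lie in $[0,c\wedge t^{-\kappa}]$. In particular, $\VV$ stays bounded as $\delta\to0$.

Let $s^2$ be a sub-Gaussian constant of $\nu$. For $x\le\delta/s^2$, Lemma~\ref{lem:scalar}(iv) gives $D-\sigma^2=x$. By \eqref{eq:diff},
\[
\MM-\VV\ge\frac{(\delta/s^2)^{1-1/\kappa}}{\kappa-1}-O(\delta),
\]
which is positive for small $\delta$. At $T=\sigma^2$, the measure $\mu_t$ is the law of $F(t)$, so $D=\sigma^2$ and $v=\E\Var(F(t)\mid W(t))$. The limits follow from Lemma~\ref{lem:scalar}(ii), \eqref{eq:diff} and dominated convergence.\hfill$\square$

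\subsection{Proofs of the auxiliary results}\label{sec:aux}

\subsubsection{Proof of Lemma~\ref{lem:scalar}}

(i) Write $W=W(t)$. Let $\mathcal L(\mu)$ be the objective in \eqref{eq:scalar}, including the constant, and let $\mu^w(\dd g)\propto\e^{-(w-g)^2/(2T)}\mu(\dd g)$. If $G$ has marginal law $\mu$, then
\begin{equation}\label{eq:decomp}
\operatorname{cost}_t(G)=\mathcal L(\mu)+\E\KL(\P^{G\mid\zeta}\mid\mu^W).
\end{equation}
Conversely, if $\P^{G\mid\zeta}=\mu^W$ for some $\mu$, then $\operatorname{cost}_t(G)=\mathcal L(\mu)-\KL(\P^G\mid\mu)$. So the two infima agree. A minimizing sequence of variables $G$ is bounded in $L^2$ and the cost is weakly lower semicontinuous. Hence both infima are attained. By strict concavity of the logarithm, two minimizers of $\mathcal L$ have the same Gaussian convolution on the support of $W$, which is $\R$. They are therefore equal. The remaining claims follow from \eqref{eq:decomp}.

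(ii) The first identity holds because $G(t)$ and $\zeta$ are independent given $W$. The mean of $\mu_t^w$ has derivative $\Var(\mu_t^w)/T\ge0$ in $w$, so Gaussian integration by parts gives the second. Let $(t_k,T_k)\to(t,T)$. Using $G(t)$ as a competitor shows that $\varphi$ is upper semicontinuous. By lower semicontinuity of the cost and by (i), the minimizers for $(t_k,T_k)$ then converge in law to $(\zeta,G(t))$, and their costs converge. Both terms of the cost are lower semicontinuous, so each converges. The squares of the minimizers are thus uniformly integrable, and the two identities give the continuity of $v$ and $b$.

(iii) By \eqref{eq:DV}, $I(\zeta;G)\ge I(\xi;G\mid Z)\ge\E[\frac\sigma T\xi U-\frac{\sigma^2}{2T^2}U^2]$, which gives the lower bound. For the upper bounds take $G=0$ and $G=F(t)+\sqrt T\xi'$ with an independent standard normal $\xi'$.

(iv) By Jensen's inequality, $\E\log\int\e^{(Wg-g^2/2)/T}\mu(\dd g)\le0$ for every $\mu$. So the point mass at zero is optimal.\hfill$\square$

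\subsubsection{Proof of Lemma~\ref{lem:cells}}

(i), (ii) Let $N\le K\le N\log n$, so that $n/K\ge n^c$. For a cell $E$, let $n_E$ be the number of design points in it and $s_E$ the sum of their errors. Given the labels, the $s_E$ are independent. Using independent auxiliary randomness, couple each of them with a standard normal $\gamma_E$ by the quantile transform. The central limit theorem, together with the convergence of second moments, implies convergence in the quadratic Wasserstein distance. Since also $n_EK/n\to1$ in $L^1$,
\[
\E\big(s_E\sqrt{K/n}-\sigma\gamma_E\big)^2\le\iota_n\to0,
\]
uniformly over this range of $K$. Choose $K$, a $d$-th power, with $K/N\to\infty$ so slowly that $K\iota_n=o(N)$. Given the labels, the $\gamma_E$ are i.i.d.\ standard normal. With further independent randomness, extend them to a white noise with $\sqrt K\,\W(\mathbf 1_E)=\gamma_E$. The construction uses neither $f$ nor the positions within the cells, which gives (i). Part (ii) is the Cauchy-Schwarz inequality.

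(iii) Let $M$ be the moment generating function of $\eps$, and $M_E$ its empirical version in the cell $E$. Consider the event that, for all cells, $|n_EK/n-1|\le1/\log n$, and $M_E-M$ and its first two derivatives are bounded by $1/\log n$ on $[-4C/T,4C/T]$. All exponential moments of $\eps$ are finite and $n/K\ge n^c$. So Rosenthal's inequality of high order, the bound $\sup|h|\le|h(0)|+\int|h'|$ and a union bound show that this event has probability $1-O(n^{-2})$.

Work on this event and fix a cell $E$. Let $h$ be the value of $u^\circ$ on $E$, let $w=u-h$, and let $\E_E$ denote the average over $E$. By (i) and the inequality between geometric and arithmetic means, the cell contributes to $\E[\e^{-H_a(u)+H_a(u^\circ)}\mid\mathcal S]$ a factor of at most
\[
\big(\E_E\,\Gamma(w)\big)^{n_E},\qquad\Gamma(y)=M_E(ay/T)\,\e^{-(y^2+2hy)/(2T)}.
\]
Uniformly in $E$ and $u$, the function $\Gamma$ converges in $C^2([-4C,4C])$ to $\Gamma_0(y)=M(ay/T)\e^{-y^2/(2T)}$. Since $T>\bar\sigma^2$, we have $\Gamma_0(y)\le1-4cy^2$ on this interval for some $c>0$. Also $\Gamma(0)=\Gamma_0(0)=1$ and $\Gamma_0'(0)=0$. Thus
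\[
\Gamma(y)\le1+\Gamma'(0)y-3cy^2 .
\]
If $|\E_Eu|\le(\log n)^{-1/2}$, then $\E_Ew=0$. Otherwise $h=0$ and $|\Gamma'(0)|\le1/(T\log n)$, so that $|\Gamma'(0)\E_Ew|\le c\,\E_Ew^2$. In both cases $\E_E\Gamma(w)\le\exp(-2c\,\E_Ew^2)$. Multiply over the cells and use $n_E\ge n/(2K)$.\hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:prior}}

\emph{Step 1: Building blocks.} The size of a network is its number of active parameters. We first allow parameters up to $n^6$ in absolute value. A signal passes through a layer as $z=z_+-(-z)_+$. So blocks can be combined in series and in parallel, and their sizes add up to a constant factor, plus $O(1)$ per signal and layer. We use three blocks.
\begin{enumerate}
\item[(a)] A continuous piecewise linear function on $\R$ with $s$ pieces has one hidden layer and size $O(s)$. This covers any function on $s$ consecutive integers, and any step function on the integers with $s$ jumps.
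\item[(b)] If $z\in[0,n]$ has fractional part at most $1-n^{-4}$, then $\mathbf 1\{z\ge2^i\}=y_+-(y-1)_+$ with $y=1+n^4(z-2^i)$. Subtracting the binary digits one at a time computes $\lfloor z\rfloor$ exactly, with depth and size $O(\log n)$. This includes division with remainder of an integer up to $n$ by a fixed integer up to $n$.
\item[(c)] By \cite[Theorem 5]{SH}, a fixed function in $C^s([0,1]^k)$ is approximated uniformly within $1/n$ by a network of size $O(n^{k/s}\log n)$ with parameters in $[-1,1]$. For large $n$, its depth is at most $c_{k,s}\log n$. After affine rescaling we apply this to $\phi^0,\phi^1$ with $s=m$, and to the product of $d+1$ numbers with $s=(d+1)m$. Both sizes are $O(n^{1/m}\log n)$.
\end{enumerate}

\emph{Step 2: Banks.} Group the indices $j\le M_2$ into $O(\log n)$ \emph{banks} according to $l$, $e$ and $\rho=k\bmod S$. Within a bank, at most one wavelet is nonzero at a given $\mathbf x$. With $z_i=(2^lx_i-\rho_i+2^l)/S$, it has $k_i=\rho_i+Sk_i'$, where $k_i'=\lfloor z_i\rfloor\bmod(2^l/S)$. Its value is
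\[
2^{ld/2}\prod_{i\le d}\phi^{e_i}\big(S(z_i-\lfloor z_i\rfloor)\big).
\]
We call $\sum_ik_i'(2^l/S)^{i-1}$ its \emph{address}. Within a bank, $j$ increases with the address. Let $E_n$ be the set where, for some bank, some $z_i$ has fractional part above $1-n^{-4}$. Its measure is $O(n^{-4}\log n)$. Outside $E_n$, block (b) computes the addresses and the arguments of $\phi^{e_i}$ exactly.

Suppose that each bank computes the coefficient at its address exactly. Then (c) and a sum over the banks give $h_\omega$ with error $O(n^{-1}\log^{\gamma+1}n)$. For the banks with $j\le M_1$, the coefficients are computed by (a), with total size $O(M_1)$. For the other banks it suffices to retrieve the digit $\omega_j$. Indeed, the number of the relevant table is a step function of the address, and the coefficient is a function of the integer $q\cdot(\text{table number})+\omega_j$. By (a), both have polylogarithmic size.

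\emph{Step 3: Storing the digits.} Put $D_1=\lceil\log n\rceil$, $D_2=\lceil\sqrt{\log n}\rceil$ and $q_*=q^{D_2}=n^{o(1)}$. Split the digits of a bank into words of $D_1D_2$ consecutive digits. Read a word as $D_1$ integers $c_1,\dots,c_{D_1}\in\{0,\dots,q_*-1\}$, and represent it by any number
\begin{equation}\label{eq:word}
w=\sum_{i=1}^{D_1}2c_i(2q_*)^{-i}+(2q_*)^{-D_1}y,\qquad y\in[0,1].
\end{equation}
Different words correspond to disjoint subintervals of $[0,1]$ of length $2^{-D_1}q^{-D_1D_2}$. Arrange the words in the smallest square matrix $(w_{ik})$ that holds them, padded with arbitrary digits.

From the address, (b) computes the row $i_0$, the column $k_0$ and the position $o$ in the word. We form one unit $(1-|i-i_0|)_+$ for each row and one unit $(1-|k-k_0|)_+$ for each column. The next layer has the units
\[
\Big(\sum_kw_{ik}(1-|k-k_0|)_++(1-|i-i_0|)_+-1\Big)_+=w_{i_0k_0}\mathbf 1\{i=i_0\},
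\]
whose sum is $w=w_{i_0k_0}$. Each $w_{ik}$ is a single parameter, which we call a \emph{memory weight}. Only $O(\sqrt N)$ other parameters are used here.

By \eqref{eq:word}, $2q_*w\in[2c_1,2c_1+1]$. So a piecewise linear function with $O(q_*)$ pieces returns $c_1$, and $2q_*w-2c_1$ is again of the form \eqref{eq:word}, with one term fewer. After $D_1$ rounds we have all $c_i$, and (a) gives their digits $\omega_{(1)},\dots,\omega_{(D_1D_2)}$. The required one is $\sum_i(\omega_{(i)}-q|i-o|)_+$.

The whole network has $L_0\le c_{d,m}\log n$ hidden layers. It has $s_1=O(N/\log^{3/2}n)$ memory weights, and only these depend on $\omega$. The number of other active parameters is
\[
O(M_1)+(n^{1/m}+\sqrt N)\,n^{o(1)}=O(N/\log^4n),
\]
because $m>\kappa$.

\emph{Step 4: Parameters in $[-1,1]$.} Let $H=\lceil n^{1/m}\rceil$ and $\Upsilon=H^{6m}\ge n^6$. Divide all weights by $\Upsilon$ and the shifts of layer $l$ by $\Upsilon^l$. By homogeneity, this divides the output by $\Upsilon^{L_0+1}$. A nonnegative signal is multiplied by $H$ if we copy it into $H$ units and sum these, which takes two layers and $2H$ unit weights. We do this $6m(L_0+1)$ times for the positive and the negative part of the output. The depth is now at most $(12m+1)(L_0+1)$, which is at most $L$ if $C_1$ is large in terms of $d$ and $m$. Pad with identity layers. The number $s_0$ of active parameters other than memory weights is still $O(N/\log^4n)$, and all widths are $o(N)\le r$.

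\emph{Step 5: Prior mass.} Let $\mathcal I$ be the active set of this network, including all memory weights. Define $\Theta_\omega$ as the set of $\theta\in[-B,B]^P$ supported on $\mathcal I$ with the following two properties. The memory weights, multiplied by $\Upsilon$, represent $\omega$ with some padding. The other active parameters are within $\eta=(4np(2rB)^L)^{-1}$ of their values above. These sets are disjoint.

By \cite[Lemma 8]{ST}, all $\theta,\theta'\in[-B,B]^P$ satisfy
\[
|f_\theta(\mathbf x)-f_{\theta'}(\mathbf x)|\le4(2rB)^L(|\mathbf x|_1\vee1)\,|\theta-\theta'|_\infty .
\]
So the perturbation changes the function by at most $1/n$. Clipping does not increase the distance to $h_\omega$, and the error bound follows. Finally, \eqref{eq:prior} and a sum over the padding digits give
\[
\Pi(\Theta_\omega)\ge(4BP)^{-(s_0+s_1)}\,\eta^{s_0}\,(2^{D_1}\Upsilon)^{-s_1}\,q^{-(M_2-M_1)}.
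\]
The logarithm of the first three factors is $-O(s_0\log^2n+s_1\log n)=-O(N/\sqrt{\log n})$.\hfill$\square$

\end{document}
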